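# Existence and Breakdown of the Newton Path for Nonlinear Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction

2 Existence Results for the Newton Path

3 Breakdown of the Newton Path

  3.1 Steering of boundary slopes

  3.2 Loss of boundary values

4 Consequences for Damped Newton Methods

References

**Abstract**

Damped Newton methods are modelled on the *Newton path*, along which the residual of the initial guess is scaled down to zero. We ask whether this path exists whenever the solution does. The setting is the Dirichlet problem for $\int_\Omega(\phi(|\nabla u|)-gu)\,dx$ on a smooth bounded domain in dimension $d\ge2$. The function $\phi$ is smooth and even, $\phi''$ is positive and satisfies a doubling condition, and a smooth solution is assumed to exist. For each such problem, the path exists for all smooth initial guesses *if and only if* $\int_0^\infty s\phi''(s)\,ds=\infty$. The minimal surface problem violates this condition. It has smooth initial guesses, *arbitrarily close to the solution in $C^1$*, for which the path equation has no solution in $W^{1,1}$ on any prescribed compact subinterval of $(0,1)$. From such a guess, a residual based damping strategy with sufficiently small tolerance produces summable damping factors and stalls.

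**Key words.** Newton path, damped Newton methods, minimal surfaces, prescribed mean curvature, functionals of linear growth

**AMS subject classification.** 35J62, 35J93, 49M15, 65J15

## 1 Introduction

The Newton path of an equation $F(u)=0$, started at $u^0$, is the curve defined by $F(\overline u(\lambda))=(1-\lambda)F(u^0)$ for $0\le\lambda\le1$. Its initial tangent is the Newton correction, which is the usual justification of *damping* (see the monograph [5]). DEUFLHARD AND WEISER [6, Lemma 2.1] show that a strictly convex functional decreases along this path, assuming that the path reaches the solution. The global convergence theorem of POTSCHKA [10] assumes a regular neighborhood of the whole path. Both papers test their algorithms on *minimal surfaces*, and in [6] collapsing damping factors serve as an indication that no solution can be found. This raises the question treated here: *if a convex elliptic problem has a smooth solution, does the Newton path from a smooth initial guess lead to it?*

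For differentiable strictly convex functions on $\mathbb R^n$ the answer is yes, since the range of the gradient is convex [11, Theorem 26.5]. For the functionals $\int_\Omega(\phi(|\nabla u|)-gu)\,dx$, the closest results concern solvability for *all* boundary values. SERRIN [12] showed that a mean curvature which is too large relative to the curvature of $\partial\Omega$ cannot be prescribed for suitably chosen boundary values. BECK, BULÍČEK AND MARINGOVÁ [3] treat $g=0$ and integrands of linear growth under a doubling condition. They prove that Lipschitz solutions exist for all regular domains and boundary values exactly when $\int^\infty s\phi''(s)\,ds=\infty$. These nonexistence proofs use the freedom to choose the boundary values. In our question, the domain and the boundary values are fixed, and the right hand side must lie *between two solvable ones*. For constant mean curvature and zero boundary values no such gap occurs, see MCCUAN [9].

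We work on smooth bounded domains in dimension $d\ge2$. Section 2 shows, by classical techniques, that the integral and doubling conditions of [3] guarantee the existence of the Newton path. Section 3 contains the main result: if the integral converges, the path breaks down for some smooth initial guess, *whatever the domain and the smooth solution may be*. For the area integrand, such guesses are dense in the $C^1$ norm. In particular, there is a graph of arbitrarily small slope spanning a planar circle, with mean curvature $H(x)$, such that no smooth graph of mean curvature $H(x)/2$ spans that circle. Section 4 derives consequences for residual based damping with small tolerance and for Galerkin discretizations.

## 2 Existence Results for the Newton Path

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary. Let $\phi\in C^\infty(\mathbb R)$ be even with $\phi''>0$. We study the Dirichlet problem for

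$$f(u)=\int_\Omega\big(\phi(|\nabla u|)-gu\big)\,dx=\min$$

and use the notation

$$a(s):=\frac{\phi'(s)}{s},\qquad \kappa(s):=\frac{\phi''(s)}{a(s)},\qquad \sigma(\xi):=a(|\xi|)\,\xi,\qquad A(\xi):=D\sigma(\xi).$$

The functions $a$ and $\kappa$ are smooth, even and positive. The symmetric matrix $A(\xi)$ has the eigenvalue $\phi''(|\xi|)$ in the direction of $\xi$ and the eigenvalue $a(|\xi|)$ orthogonal to it. Thus $\kappa$ measures the *anisotropy* of the linearized problem. The derivative of $f$ is

$$F(u)=-Qu-g,\qquad Qu:=\operatorname{div}\sigma(\nabla u)=A(\nabla u):D^2u .$$

Throughout, we assume that there is a *solution* $u^*\in C^\infty(\overline\Omega)$, so that $g=-Qu^*$. Initial guesses are taken from

$$D:=\{u\in C^\infty(\overline\Omega)\mid u=u^*\text{ on }\partial\Omega\}.$$

We say that the *Newton path from $u^0\in D$ exists* if

$$F(\overline u(\lambda))=(1-\lambda)F(u^0) \tag{2.1}$$

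has a solution $\overline u(\lambda)\in D$ for every $\lambda\in[0,1]$.

Fix $0<\gamma<1$. Let $D_\gamma$ be the analog of $D$ in $C^{2,\gamma}(\overline\Omega)$, and let $Y:=C^{0,\gamma}(\overline\Omega)$. The smooth mapping $F:D_\gamma\to Y$ is injective, since $\sigma$ is strictly monotone. Its derivative is invertible by Schauder theory [8, Theorem 6.14]. Hence

$$F\text{ is a diffeomorphism of }D_\gamma\text{ onto an open subset of }Y. \tag{2.2}$$

Moreover, $u$ is smooth whenever $F(u)$ is [8, Theorem 6.19]. An existing Newton path is therefore unique and smooth in $\lambda$.

We will also use the *comparison principle*: if $F(U)\le F(u)$ in a subdomain and $U\le u$ on its boundary, then $U\le u$ in the subdomain. It follows by testing with $(U-u)_+$. Finally, we fix $\rho\in C^\infty(\overline\Omega)$ with $|\nabla\rho|\le1$ that equals $\operatorname{dist}(\cdot,\partial\Omega)$ where this distance is at most some $\rho_0>0$, and exceeds $\rho_0$ elsewhere.

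The two conditions from [3] are the *Bernstein condition*

$$\int_0^\infty s\,\phi''(s)\,ds=\infty \tag{2.3}$$

and the *doubling condition*

$$\phi''(s')\le C\phi''(s)\qquad\text{for } s>0,\quad s/2\le s'\le2s. \tag{2.4}$$

The first one provides barriers of arbitrary height.

**Lemma 2.1** *Let (2.3) hold and let $K,h>0$, $L\ge1$. Then there are $b\in(0,h/L]$ and $\Lambda\in C^\infty[0,b]$ with*

$$\Lambda(0)=0,\qquad\Lambda(b)=h,\qquad\Lambda'\ge L,\qquad\phi''(\Lambda')\Lambda''=-K\phi'(\Lambda').$$

**Proof.** We have $\int_L^\infty\kappa\,ds=\infty$. For bounded $\phi'$ this follows from (2.3), and for unbounded $\phi'$ from $\kappa\ge(\log\phi')'$ on $[1,\infty)$. Choose $M$ with $\int_L^M\kappa\,ds=Kh$. Define $\Lambda$ by $\Lambda(0)=0$ and $\phi'(\Lambda'(\tau))=\phi'(M)e^{-K\tau}$, up to the point $b$ where $\Lambda'=L$. The substitution $s=\Lambda'(\tau)$ gives $\Lambda(b)=h$, and so $b\le h/L$. ∎

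The next proof combines a boundary barrier as in [12, 3] with the two point maximum principle that goes back to Kruzhkov, cf. [1].

**Lemma 2.2** *Let (2.3) and (2.4) hold. If $u\in D_\gamma$ satisfies $|u|\le N$ and $|Qu|\le N$, then $\|\nabla u\|_\infty$ is bounded in terms of $N$, $\phi$, $\Omega$ and $u^*$.*

**Proof.** Set $h:=2N+\|u^*\|_\infty+1$. First apply Lemma 2.1 with $L=\max\{1,2\|\nabla u^*\|_\infty,h/\rho_0\}$, and consider $W:=u^*+\Lambda(\rho)$ on $\{\rho<b\}$. Its gradient $\xi$ satisfies $\Lambda'/2\le|\xi|\le3\Lambda'/2$ and $\xi\cdot\nabla\rho\ge|\xi|/3$. Integration of (2.4) gives $s\phi''(s)\le C\phi'(s)$ and $\phi'(2s)\le C\phi'(s)$. Therefore

$$\nabla\rho^TA(\xi)\nabla\rho\ge c\,\phi''(\Lambda'),\qquad |A(\xi)|\le C\phi'(\Lambda')/\Lambda',$$

and hence

$$QW=\Lambda''\,\nabla\rho^TA(\xi)\nabla\rho+A(\xi):(D^2u^*+\Lambda'D^2\rho)\le(C-cK)\,\phi'(\Lambda'),$$

with constants independent of $K$. For large $K$ we get $QW\le-N$, so that $u\le W$ by comparison. The lower barrier $u^*-\Lambda(\rho)$ is treated in the same way. Thus $|u-u^*|\le\Lambda'(0)\operatorname{dist}(\cdot,\partial\Omega)$ in the strip, and also outside of it, since $h\le\Lambda'(0)b$. This yields a controlled constant $L_1\ge1$ with

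$$|u(x)-u(y)|\le L_1|x-y|\qquad\text{for }x\in\overline\Omega,\ y\in\partial\Omega. \tag{2.5}$$

Now take a new profile $\Lambda$ with $L=L_1$ and $K\phi'(1)>N$. Suppose that $u(x)-u(y)-\Lambda(|x-y|)$ has a positive maximum over $x,y\in\overline\Omega$ with $|x-y|\le b$. At the maximum, $0<|x-y|<b$, and both points are interior by (2.5). With $e:=(x-y)/|x-y|$ we have $\nabla u(x)=\nabla u(y)=\Lambda'e$. Moving one point along $e$, or both points along $e'\perp e$, gives

$$u_{ee}(x)\le\Lambda'',\qquad -u_{ee}(y)\le\Lambda'',\qquad u_{e'e'}(x)\le u_{e'e'}(y).$$

It follows that $Qu(x)-Qu(y)\le2\phi''(\Lambda')\Lambda''<-2N$, a contradiction. Hence $|\nabla u|\le\Lambda'(0)$. ∎

**Theorem 2.3** *Let (2.3) and (2.4) hold. Then $F(D)$ is convex. In particular, the Newton path from every $u^0\in D$ exists.*

**Proof.** Given $u_0,u_1\in D$, we have to solve

$$Qu=\operatorname{div}G,\qquad G:=(1-\lambda)\sigma(\nabla u_0)+\lambda\sigma(\nabla u_1).$$

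The set of $\lambda\in[0,1]$ with a solution in $D_\gamma$ contains $0$ and is relatively open by (2.2). To show that it is closed, we derive uniform bounds.

Let $s_0:=\max_i\|\nabla u_i\|_\infty$ and $s_1:=s_0+1$. Since $|G|\le\phi'(s_0)$,

$$(\sigma(\xi)-G)\cdot\xi\ge\big(\phi'(s_1)-\phi'(s_0)\big)|\xi|-s_1\phi'(s_1).$$

Testing with $(u-l)_+$ for $l\ge\max_{\partial\Omega}u^*$ therefore gives $\int_{\{u>l\}}|\nabla u|\le C|\{u>l\}|$. By the Sobolev and Hölder inequalities, $j(l):=\int_\Omega(u-l)_+$ satisfies

$$j(l)\le C|\{u>l\}|^{1+1/d}=C(-j'(l))^{1+1/d}\qquad\text{for almost all such }l.$$

So $j^{1/(d+1)}$ is uniformly bounded and decreases at a uniform rate as long as it is positive. This bounds $u$ from above, and the lower bound is analogous.

Lemma 2.2 now bounds $u$ in $C^1$. The global Hölder estimate for the gradient and the Schauder estimate [8, Theorems 13.2 and 6.6] then bound $u$ in $C^{2,\gamma}$. Closedness follows from the Arzelà–Ascoli theorem. ∎

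**Remark 1.** For the scalar function $\phi$, the affine conjugate Lipschitz condition of [6] has the infinitesimal form $|\phi'''|\le\omega(\phi'')^{3/2}$. This makes $(\phi'')^{-1/2}$ Lipschitz continuous. Hence $\phi''(s)\ge c(1+|s|)^{-2}$, and (2.3) follows.

## 3 Breakdown of the Newton Path

We now turn to the converse, for which (2.4) is not needed. Write $t=1-\lambda$ and fix an interval $I=[t_0,t_1]\subset(0,1)$. We first construct an initial guess that forces the path to be very steep at one boundary point for all $t\in I$. We then add a thin layer that makes the boundary values unattainable.

Choose coordinates such that $0\in\partial\Omega$ is a *minimum point of the boundary values* and $e_d$ is the inner normal there. Every $u\in D$ then has $\nabla u(0)=\partial_du(0)\,e_d$, and

$$A(se_d)=\operatorname{diag}\big(a(s),\dots,a(s),\phi''(s)\big). \tag{3.1}$$

We use the norm $\|u\|_{C^1}:=\max\{\|u\|_\infty,\|\nabla u\|_\infty\}$.

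### 3.1 Steering of boundary slopes

Since the path itself may fail to exist, we work with strict subsolutions. We say that $v\in D$ *supports* the pair $(m,\mu)\in\mathbb R^2$ if $\partial_dv(0)=\mu$ and there is a family $U_t\in D$, $t\in I$, bounded in $C^2(\overline\Omega)$, with $\partial_dU_t(0)=m$ and

$$\inf_{t\in I}\ \min_{\overline\Omega}\ \big(tF(v)-F(U_t)\big)>0. \tag{3.2}$$

Note that $tF(v)-F(U_t)=QU_t-tQv+(1-t)g$. The aim is to make $m$ large while $\mu$ stays bounded.

Our first tool is the *boundary layer*

$$\ell_r:=r\,(1-e^{-\rho/r}),\qquad 0<r\le1.$$

It vanishes on $\partial\Omega$ and satisfies $\partial_d\ell_r(0)=1$ and $\|\ell_r\|_{C^1}\le1$.

**Lemma 3.1** *Let $u$ vary in a bounded subset of $C^2(\overline\Omega)$ and $c$ in a bounded subset of $[0,\infty)$. Set $u_\pm:=u\pm c\ell_r$. Then, uniformly on $\overline\Omega$ as $r\to0$,*

$$\pm(Qu-Qu_\pm)\ \ge\ \frac{c}{2r}\,e^{-\rho/r}\,\nabla\rho^TA(\nabla u_\pm)\nabla\rho-o(1)\ \ge\ -o(1).$$

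**Proof.** With $E:=e^{-\rho/r}$ we have $\nabla\ell_r=E\nabla\rho$ and $D^2\ell_r=-r^{-1}E\,\nabla\rho\nabla\rho^T+E\,D^2\rho$. Since $A$ is locally Lipschitz continuous,

$$\pm(Qu-Qu_\pm)=\frac crE\,\nabla\rho^TA(\nabla u_\pm)\nabla\rho+O(cE).$$

For $\rho\le\rho_0$ the quadratic form has a positive lower bound, so half of the first term absorbs the second when $r$ is small. For $\rho>\rho_0$ the second term is $O(e^{-\rho_0/r})$. ∎

**Lemma 3.2** *(a) In the definition of support, it suffices to require $\partial_dU_t(0)\ge m$.*

*(b) Let the Newton path $\overline u$ from $v^0\in D$ exist. Then $v^0$ supports $(m_0,\partial_dv^0(0))$ for every $m_0$ below the minimum over $t\in I$ of the normal derivative of $\overline u(1-t)$ at $0$.*

**Proof.** For (a), replace $U_t$ by $U_t-(\partial_dU_t(0)-m)\ell_r$. By Lemma 3.1, (3.2) persists for small $r$. For (b), set $U_t:=F^{-1}(tF(v^0)-\eta)$ with a small constant $\eta>0$. By (2.2) and the compactness of $I$, this family is well defined and tends to $\overline u(1-t)$ in $C^2$, uniformly in $t$, as $\eta\to0$. Now apply (a). ∎

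The second tool is the core of the construction. Near $0$, the linearizations of $Q$ at $U_t$ and at $v$ have almost constant coefficients, and operators with constant coefficients commute. This gives compactly supported perturbations of $U_t$ and $v$ whose effects on (3.2) cancel to leading order. We will repeat them on widely separated scales, as in the classical counterexamples to sup norm estimates for linear differential operators, cf. [4].

**Lemma 3.3** *For each $L\ge1$ there are $\delta_0,C_L>0$, depending only on $L$, $\phi$ and $d$, with the following property. Let $v$ support $(m,\mu)$, let $|m|,|\mu|,|\alpha|,|\beta|\le L$ and $0<\delta\le\delta_0$, and let*

$$\begin{aligned}\mu'&=\mu+\delta\big(a(m)\alpha+\phi''(m)\beta\big),\\ m'&\le m+\delta\,t\big(a(\mu)\alpha+\phi''(\mu)\beta\big)-\delta/L\qquad\text{for all }t\in I.\end{aligned} \tag{3.3}$$

*Then for all sufficiently small $r$ there is $v'\in D$ that supports $(m',\mu')$, equals $v$ for $|x|>2r$, and satisfies*

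$$\|v'-v\|_\infty\le C_L\delta r,\qquad\|\nabla(v'-v)\|_\infty\le C_L\delta .$$

**Proof.** Let $\chi_0$ be a smooth radial function on $\mathbb R^d$, supported in the unit ball and equal to $1$ near $0$. With $A_m:=A(me_d)$ and $A_\mu:=A(\mu e_d)$, define

$$\chi(y):=\chi_0(y)\Big(\frac\alpha2\,y_1^2y_d+\frac\beta6\,y_d^3\Big),\qquad z:=A_\mu:D^2\chi,\qquad w:=A_m:D^2\chi .$$

Then

$$A_m:D^2z=A_\mu:D^2w. \tag{3.4}$$

By (3.1), both $z$ and $w$ are odd in $y_d$. Near $0$ they are given by

$$z=\big(a(\mu)\alpha+\phi''(\mu)\beta\big)y_d,\qquad w=\big(a(m)\alpha+\phi''(m)\beta\big)y_d .$$

Let $\Phi(x):=(x_1,\dots,x_{d-1},\rho(x))$, so that $\Phi(0)=0$ and $D\Phi(0)$ is the identity. On $N_r:=\overline\Omega\cap\{|x|\le2r\}$ put $y:=\Phi(x)/r$, $z_r(x):=rz(y)$ and $w_r(x):=rw(y)$. For small $r$, the extensions of $z_r$ and $w_r$ by zero are smooth and vanish on $\partial\Omega$. We set

$$v':=v+\delta w_r,\qquad U_t':=U_t+\delta\,t\,z_r-\frac\delta L\,\ell_r .$$

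The bounds on $v'-v$ are immediate. By (3.3), $\partial_dv'(0)=\mu'$ and $\partial_dU_t'(0)\ge m'$. In view of Lemma 3.2(a), only (3.2) remains to be checked.

Outside $N_r$, this follows for small $r$ from Lemma 3.1. On $N_r$ we have

$$|\nabla U_t'-me_d|+|\nabla v'-\mu e_d|\le C_L\delta+O(r),$$

$$D^2U_t'=\frac\delta r\Big(tD^2z(y)+\frac{e^{-y_d}}L\,e_de_d^T\Big)+O(1),\qquad D^2v'=\frac\delta r\,D^2w(y)+O(1).$$

Here the constants in the $O$ terms may depend on $v$ and on the family $U_t$, but not on $r$ or $t$. Take $\delta_0\le1$. Using (3.4) and $y_d\le2$, we obtain, after enlarging $C_L$,

$$QU_t'-tQv'\ \ge\ \frac\delta r\Big(\frac{\phi''(m)}{e^2L}-C_L\delta\Big)-O(1)\qquad\text{on }N_r .$$

Choose $\delta_0$ such that the bracket is positive for all $|m|\le L$. The right hand side then tends to $+\infty$ as $r\to0$. ∎

Since $\delta_0$ does not depend on $v$, the step can be iterated. The resulting motion is best described in the *flux coordinates* $(P,S):=(\phi'(m),\phi'(\mu))$. We call a closed oriented segment in $\phi'(\mathbb R)\times\phi'(\mathbb R)$, with direction $(\dot P,\dot S)$, *admissible* if it is of one of two types:

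(I) $\dot P<t\dot S$ for all $t\in I$,

(II) $\dot S=0$, $\dot P>0$, and $\kappa(m)\ne\kappa(\mu)$ on the whole segment.

**Lemma 3.4** *Let $v^0$ support the initial point $(m_0,\mu_0)$ of a polygon of finitely many admissible segments, along which $|\mu-\mu_0|<\varepsilon$. Then its end point is supported by some $v\in D$ with $\|v-v^0\|_{C^1}<\varepsilon$.*

**Proof.** Parametrize each segment linearly over $[0,1]$ and divide it into $n$ steps of size $\delta=1/n$. Let $(m,\mu)$ and $(m',\mu')$ be consecutive points.

For type (I), take $\alpha=0$ and $\beta=(\mu'-\mu)/(\delta\phi''(m))$. Then

$$t\phi''(\mu)\beta-\frac{m'-m}\delta=\frac{t\dot S-\dot P}{\phi''(m)}+O(\delta),$$

which has a uniform positive lower bound for large $n$. For type (II), solve

$$a(m)\alpha+\phi''(m)\beta=0,\qquad a(\mu)\alpha+\phi''(\mu)\beta=\frac1{t_0}\Big(1+\frac{m'-m}\delta\Big).$$

The determinant $a(m)a(\mu)(\kappa(\mu)-\kappa(m))$ is bounded away from zero. In both cases, (3.3) and the bounds on $m,\mu,\alpha,\beta$ hold with some $L$ that is independent of large $n$.

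Let $\varepsilon'<\varepsilon$ be the maximum of $|\mu-\mu_0|$ on the polygon. Fix $n$ so large that also $\delta\le\delta_0$ and $\varepsilon'+(C_L+1)\delta<\varepsilon$, and apply Lemma 3.3 step by step. The current function $v$ has $|\nabla(v-v^0)(0)|\le\varepsilon'$, so we may choose $r$ such that $|\nabla(v-v^0)|\le\varepsilon'+\delta$ on $N_r$. Since $v$ changes only on $N_r$, the bound $\|\nabla(v-v^0)\|_\infty<\varepsilon$ is preserved. The bound $\|v-v^0\|_\infty<\varepsilon$ is preserved for small $r$ as well. ∎

### 3.2 Loss of boundary values

If (2.3) fails, then $\phi'$ is bounded. In that case we multiply $f$ by a constant so that $\phi'(\infty)=1$, and write

$$\psi:=(\phi')^{-1}:(-1,1)\to\mathbb R,\qquad J:=\int_0^1\psi(P)\,dP=\int_0^\infty s\phi''(s)\,ds<\infty .$$

For $H\in L^\infty(\Omega)$, the equation $F(u)=H$ then makes sense in $u^*+W_0^{1,1}(\Omega)$, with test functions in $W^{1,1}_0(\Omega)$. The comparison principle remains valid in this class.

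**Lemma 3.5** *(a) Let $\kappa$ be strictly monotone on $[0,\infty)$, and let the Newton path from $v^0\in D$ exist. Then for all $\varepsilon,M>0$ some $v\in D$ with $\|v-v^0\|_{C^1}<\varepsilon$ supports a pair $(M,\mu)$.*

*(b) Let (2.3) fail. Then there is $L$ such that for every $M>0$ some $v\in D$ supports a pair $(M,\mu)$ with $|\mu|\le L$.*

**Proof.** By Lemmas 3.2 and 3.4, it suffices to find suitable admissible polygons that end at some $m\ge M$. Fix $t_2\in(t_1,1)$. The directions $(0,1)$, $(-t_2,-1)$ and $(t_0/2,1)$ are of type (I).

(a) Here $\kappa(m)=\kappa(\mu)$ holds only on the two diagonals $P=\pm S$. By Lemma 3.2(b) we may start below both of them. A short move in the direction $(0,1)$ ensures $S\ne0$. We now raise $P$ by segments of type (II), stopping just below each diagonal. We cross $P=-S$ in the direction $(0,1)$, which increases $P+S$. We cross $P=S$ in the direction $(-t_2,-1)$, which increases $P-S$. The two crossings occur at distinct points and can be made arbitrarily short, so $|\mu-\mu_0|<\varepsilon$ throughout. Afterwards $P>|S|$, and one more segment of type (II) reaches $m\ge M$.

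(b) Take $v^0=u^*$, whose Newton path is constant. By Lemma 3.2(b) we may start at $S_0=\phi'(\partial_du^*(0))$ and any $P_0\in(-1,S_0)$. Choose $P_0$ so close to $S_0$ that

$$P_-:=P_0-t_2(1+S_0)>-1,$$

and choose $P_+$ with $\max\{P_0,1-t_0/4\}<P_+<1$. For $s\ge1$ we have $\kappa(s)\le s\phi''(s)/\phi'(1)$, so $\kappa$ is integrable and $\liminf_{|s|\to\infty}\kappa(s)=0$. Since $\kappa$ is even, there is $S_1\in(-1,\min\{S_0,-\frac12\})$ with

$$\kappa(\psi(S_1))<\min_{P_-\le P\le P_+}\kappa(\psi(P)).$$

First move in the direction $(-t_2,-1)$ until $S=S_1$, where $P\in(P_-,P_0)$. Then raise $P$ to $P_+$ by a segment of type (II). Finally move in the direction $(t_0/2,1)$. On this last leg $P$ comes arbitrarily close to $1$, while $S_1\le S<S_1+\frac12<0$. The assertion follows with $L=|\psi(S_1)|$. ∎

The last step uses a barrier of infinite slope and finite height, a device due to FINN [7] and SERRIN [12].

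**Lemma 3.6** *Let (2.3) fail, and let $L\ge0$ and $0<c\le1$. Then there is $M>0$ with the following property. If $v$ supports $(M,\mu)$ with $|\mu|\le L$, there is $\eta>0$ such that, for $u^0:=v+c\ell_r$ with sufficiently small $r$, the equation $F(u)=H$ has no solution in $u^*+W_0^{1,1}(\Omega)$ whenever*

$$H\in L^\infty(\Omega),\qquad H\ge tF(u^0)-\eta\quad\text{for some }t\in I.$$

**Proof.** Let $\theta>0$ be a lower bound for the eigenvalues of $A(\xi)$ on $|\xi|\le L+2$, and set

$$\nu:=\min\{1,\ t_0c\theta/12\},\qquad M:=3+J/\nu .$$

Let $2\eta$ be the infimum in (3.2). Choose $R\in(0,\rho_0/6]$ such that every boundary point is touched by a ball of radius $R$ contained in $\Omega$, and such that

$$|\nabla v|\le L+1,\qquad\nabla U_t\cdot\nabla\rho\ge M-1\qquad\text{for }|x|\le6R,\ t\in I.$$

Suppose that a solution $u$ exists. All smallness requirements on $r\le R/2$ below are independent of $t$, $H$ and $u$.

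By Lemma 3.1, $F(u^0)\ge F(v)-o(1)$. Thus $H>F(U_t)$ for small $r$, and $u\ge U_t$ by comparison. We integrate $\nabla U_t$ along normals and recall that $0$ minimizes the boundary values. This gives

$$u(x)\ge u^*(0)+(M-1)\rho(x)\qquad\text{for almost all }x\in\Omega,\ |x|\le3R. \tag{3.5}$$

Lemma 3.1 also yields, for small $r$,

$$Qu\le tQu^0-(1-t)g+\eta\le-\frac{t_0c\theta}{2er}+O(1)\le-\frac{2\nu}r\qquad\text{for }|x|\le3R,\ \rho\le r. \tag{3.6}$$

Let $B\subset\Omega$ be an open ball of radius $R$ that touches $\partial\Omega$ at a point $\hat x$ with $|\hat x|\le R$. Let $s(x)$ be the distance of $x\in B$ from $\partial B$. On the lens $\Sigma:=B\cap\{\rho<r\}$ we have $s\le\rho<r$, and we define

$$V:=u^*(0)+r+\int_0^{s}\psi(1-\nu\tau/r)\,d\tau .$$

This function is continuous on $\overline\Sigma$, belongs to $W^{1,1}(\Sigma)$, and satisfies

$$u^*(0)+r\le V\le u^*(0)+r+Jr/\nu=u^*(0)+(M-2)r. \tag{3.7}$$

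Its flux is the smooth field $\sigma(\nabla V)=(1-\nu s/r)\nabla s$. Hence, for small $r$,

$$QV\ge-\frac\nu r-\frac{d-1}{R-r}\ge-\frac{3\nu}{2r}. \tag{3.8}$$

By (3.5) and (3.7), the function $\zeta:=\min\{(V-u)_+,1\}$ vanishes near $\{\rho=r\}$. Therefore $\zeta_\tau:=\zeta\min\{1,s/\tau\}$, extended by zero, lies in $W_0^{1,1}(\Omega)$ for $\tau>0$. Put $Z:=\sigma(\nabla V)-\sigma(\nabla u)$. Monotonicity of $\sigma$ gives $Z\cdot\nabla\zeta\ge0$, and $|\sigma|\le1$ gives $Z\cdot\nabla s\ge-\nu s/r$. Together with (3.6) and (3.8), we obtain

$$\frac\nu{2r}\int_\Sigma\zeta_\tau\le\int_\Sigma(QV-Qu)\,\zeta_\tau=-\int_\Sigma Z\cdot\nabla\zeta_\tau\le\frac\nu r\,\big|\Sigma\cap\{s<\tau\}\big| .$$

Letting $\tau\to0$ shows that $\zeta=0$. So $u\ge u^*(0)+r$ almost everywhere in $\Sigma$.

Countably many such lenses cover $\Omega\cap\{|x|<r\}$. The trace of $u$ is therefore at least $u^*(0)+r$ near $0$. This is impossible, since the trace is the continuous function $u^*$. ∎

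The main result now follows by combining the last two lemmas.

**Theorem 3.7** *Let (2.3) fail and let $0<\varepsilon<\frac12$. Then there are $u^0\in D$ and $\eta>0$ such that $F(u)=H$ has no solution in $u^*+W^{1,1}_0(\Omega)$ whenever*

$$\|H-(1-\lambda)F(u^0)\|_\infty\le\eta\qquad\text{for some }\lambda\in[\varepsilon,1-\varepsilon].$$

*Suppose, in addition, that $\kappa$ is strictly decreasing on $[0,\infty)$. Then $u^0$ can be chosen with $\|u^0-v^0\|_{C^1}<\varepsilon$, where $v^0$ is $u^*$ or any other element of $D$ whose Newton path exists. In this case, the initial guesses without Newton path are $C^1$-dense in $D$.*

**Proof.** Take $I=[\varepsilon,1-\varepsilon]$. For the first assertion, take $L$ from Lemma 3.5(b), then $M$ from Lemma 3.6 with $c=1$, and then $v$ from Lemma 3.5(b). For the second, take $M$ from Lemma 3.6 with $L=|\partial_dv^0(0)|+1$ and $c=\varepsilon/2$, and then $v$ from Lemma 3.5(a) with $\|v-v^0\|_{C^1}<\varepsilon/2$. In both cases, $u^0=v+c\ell_r$ with small $r$ has the stated properties. Density follows because each $v^0\in D$ either has no Newton path or can be approximated in this way. ∎

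**Remark 2.** The $C^1$ norm cannot be replaced by the $C^{1,\gamma}$ norm. By [8, Theorem 8.34], $F$ is also a local diffeomorphism from the $C^{1,\gamma}$ functions with the given boundary values to the divergences of $C^{0,\gamma}$ vector fields. By elliptic regularity, the Newton path thus exists for all $u^0\in D$ in a $C^{1,\gamma}$ neighborhood of $u^*$.

**Remark 3.** The assumption $d\ge2$, which entered through the parameter $\alpha$ in Lemma 3.3, cannot be dropped. For $d=1$ and $g=0$, equation (2.1) reads $\phi'(\overline u_x)=(1-\lambda)\phi'(u^0_x)+\lambda C$ with a constant $C$. The choice $C=\min\phi'(u^0_x)$ gives $\overline u_x\le u^0_x$, and $C=\max\phi'(u^0_x)$ gives $\overline u_x\ge u^0_x$. An intermediate value matches the boundary data, so the path always exists.

## 4 Consequences for Damped Newton Methods

We consider iterations $u^{k+1}=u^k+\lambda_k\delta u^k$ in $D_\gamma$ with $\lambda_k\in[0,1]$. The *exact* Newton method uses $\delta u^k=-F'(u^k)^{-1}F(u^k)$. Let $\|\cdot\|\ge\|\cdot\|_\infty$ denote the norm of $Y$. Given a tolerance $0<\vartheta<1$, we accept a step if the residual stays close to its linear prediction:

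$$\|F(u^k+\lambda\,\delta u^k)-(1-\lambda)F(u^k)\|\le\vartheta\lambda\|F(u^k)\|\qquad\text{for }0\le\lambda\le\lambda_k. \tag{4.1}$$

This implies a sufficient decrease condition as used by BANK AND ROSE [2], namely

$$\|F(u^{k+1})\|\le\big(1-(1-\vartheta)\lambda_k\big)\|F(u^k)\|. \tag{4.2}$$

Part (a) of the next theorem is the standard argument (cf. [2, 5]) and is included for comparison with part (b).

**Theorem 4.1** *(a) Let the Newton path from $u^0\in D$ exist, and let $\vartheta$ be sufficiently small. Then the exact Newton method with the largest factors $\lambda_k\le1$ allowed by (4.1) converges to $u^*$ in $C^{2,\gamma}$, and $\lambda_k=1$ for large $k$.*

*(b) Let $\varepsilon$, $u^0$ and $\eta$ be as in Theorem 3.7, and let $\vartheta\|F(u^0)\|\le\eta$. Then every iteration satisfying (4.1), with exact or inexact corrections, obeys*

$$\sum_{k=0}^\infty\lambda_k\le-\log(1-\varepsilon),\qquad\|F(u^k)\|\ge(1-2\varepsilon)\|F(u^0)\|\quad\text{for all }k.$$

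**Proof.** Let $\tau_k:=\prod_{j<k}(1-\lambda_j)$. By (4.2), $\|F(u^k)\|\le\|F(u^0)\|$. Induction on $k$ with (4.1) therefore gives

$$\|F(u^k+\lambda\,\delta u^k)-tF(u^0)\|\le\vartheta(1-t)\|F(u^0)\|,\qquad t:=(1-\lambda)\tau_k,\quad0\le\lambda\le\lambda_k. \tag{4.3}$$

(a) The segment from $F(u^0)$ to $0$ is a compact subset of $F(D_\gamma)$. By (2.2), $F^{-1}$ and its derivative are bounded on a neighborhood of it. For small $\vartheta$, (4.3) keeps all residuals in this neighborhood. Since $F''$ is bounded on bounded sets, the left hand side of (4.1) is at most $C\lambda^2\|F(u^k)\|^2$. Hence $\lambda_k\ge\min\{1,\vartheta/(C\|F(u^k)\|)\}$, and (4.2) gives the assertion.

(b) By Theorem 3.7, the parameter $t$ in (4.3) never lies in $[\varepsilon,1-\varepsilon]$. It starts at $1$ and varies continuously along the steps, so $\tau_k>1-\varepsilon$ for all $k$. The first bound follows from $\lambda_j\le-\log(1-\lambda_j)$, and the second from (4.3). ∎

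Theorems 2.3, 3.7 and 4.1 together give the following characterization.

**Corollary 4.2** *Let $\Omega$, $\phi$ and $u^*$ be fixed as in Section 2, and let (2.4) hold. Then the following statements are equivalent:*

*(i) $\int_0^\infty s\phi''(s)\,ds=\infty$.*

*(ii) The range $F(D)$ is convex.*

*(iii) The Newton path from every $u^0\in D$ exists.*

*(iv) For every $u^0\in D$, the method of Theorem 4.1(a) converges to $u^*$ in $C^{2,\gamma}$ for all sufficiently small $\vartheta$.*

After discretization the path exists again, but it degenerates under refinement. Let $X_1\subset X_2\subset\cdots$ be finite dimensional subspaces of $W^{1,1}_0(\Omega)$, consisting of Lipschitz functions and with dense union.

**Corollary 4.3** *Let $\varepsilon$ and $u^0$ be as in Theorem 3.7. The Galerkin approximation $\overline u_n(\lambda)\in u^0+X_n$ of (2.1) exists for all $n$ and all $\lambda\in[0,1]$. For every $\lambda\in[\varepsilon,1-\varepsilon]$ and every $q>1$,*

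$$\|\nabla\overline u_n(\lambda)\|_{L^q}\to\infty\qquad\text{as }n\to\infty .$$

**Proof.** Equation (2.1) is the Euler equation of

$$f_\lambda(u):=\int_\Omega\big(\phi(|\nabla u|)-G\cdot\nabla u\big)\,dx,\qquad G:=(1-\lambda)\sigma(\nabla u^0)+\lambda\sigma(\nabla u^*).$$

This functional is strictly convex and continuous on $u^0+W_0^{1,1}$. It is coercive, since $\|G\|_\infty<1$. Hence it has a unique minimizer $\overline u_n(\lambda)$ in $u^0+X_n$. If the gradients were bounded in $L^q$ along a subsequence, a further subsequence would converge weakly in $u^0+W^{1,1}_0$. By lower semicontinuity and density, the limit would minimize $f_\lambda$ there and thus solve (2.1). This contradicts Theorem 3.7. ∎

**Illustrative example.** The test problems in [6] have $\phi(s)=(1+s^2)^p$ with $p\ge\frac12$, so that

$$\phi''(s)=2p\,(1+s^2)^{p-2}\big(1+(2p-1)s^2\big),\qquad\kappa(s)=\frac{1+(2p-1)s^2}{1+s^2}.$$

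Condition (2.4) holds for all these $p$, and (2.3) holds exactly for $p>\frac12$. On a smooth domain with a smooth solution, the results read as follows.

- For $p>\frac12$, all Newton paths exist. Unless $p=1$, however, they are not uniformly Lipschitz continuous in space near the solution. By Lemma 3.5(a) and comparison, initial guesses arbitrarily close to $u^*$ in $C^1$ have arbitrarily large $\|\nabla\overline u(\frac12)\|_\infty$.
- For $p=\frac12$, all assertions of Theorem 3.7 apply. Take the unit disc, $g=0$ and $u^*=0$. We obtain a smooth graph of slope less than $\varepsilon$ that spans the unit circle and has some mean curvature $H(x)$. For $\varepsilon\le t\le1-\varepsilon$, no function in $W_0^{1,1}$ has a graph of mean curvature $tH(x)$.

Linear growth, and with it the loss of reflexivity, is not the dividing line. The integrand with $\phi'(s)=\arctan s$ grows linearly and satisfies (2.3) and (2.4), so all its Newton paths exist.

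**Remark 4.** The admissible tolerance in Theorem 4.1(b) depends on $u^0$. The theorem does not cover the damping strategy of [6], which monitors the functional and need not satisfy (4.1). Whether that strategy can stall from a smooth initial guess is not decided here.

## Conclusion

For smooth radial integrands with positive, doubling $\phi''$, on smooth bounded domains in dimension at least two, the Bernstein condition decides whether every smooth initial guess is joined to a given smooth solution by its Newton path. The shape of the domain and the boundary values play no role. For minimal surfaces, the path can break down from initial guesses arbitrarily close to the solution in $C^1$. Vanishing damping factors in a method that closely tracks the path therefore do not prove that the problem has no solution.
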